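# The Entropy of a Flow: Optimal Meta-Learning of Bandit Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequences of adversarial bandit shortest-path problems and ask how the best achievable regret depends on how often each edge is used by the optimal paths. We show that it is governed by an extension of the Tsallis entropy to flows: the sum of the square roots of the edge frequencies, minus the same sum over vertices. If $H$ is this entropy, we meta-learn to task-averaged regret $O(H\sqrt m)$ on tasks of $m$ rounds, with no logarithms and no other dependence on the graph in the leading term. For every directed acyclic graph and every vector of edge frequencies we prove a lower bound that matches this up to a universal constant when $m$ is large. It uses an adversary that fixes the optimal path in advance but reacts to past actions. Our upper bounds also hold against such adversaries, given a vanishing per-round gap when stated for the true optima. As a consequence we determine the single-task minimax pseudo-regret against adaptive adversaries on every graph, again up to a universal constant.

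## 1 Introduction

A router that sends a packet through a network usually learns only its end-to-end delay. Conditions change from day to day, so each day poses a new bandit problem. However, the best routes on different days tend to share most of their links. How much regret can be saved by exploiting this overlap?

Balcan, Harris, Khodak, and Wu [1] formalized such questions as meta-learning over $T$ adversarial bandit tasks of $m$ rounds each. For multi-armed bandits (MAB), their guarantee scales with the Tsallis entropy of the estimated optimal arms. For shortest paths on a graph with edge set $E$ it looks quite different. As $T\to\infty$ it is

$$\min_{1/m\le\varepsilon\le1/\sqrt m}\ 4|E|\sqrt{2m\sum_{\text{constraints}}\log\frac{\text{arithmetic mean of the slacks}}{\text{geometric mean of the slacks}}}+\varepsilon m,$$

where the slacks are those of the estimated optima after shifting them $\varepsilon$ away from the boundary [1, Corollary 5.2].

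Both measures see the optima only through their mean $\bar x$, which for paths is the flow recording how often each edge is used. But the second does not behave like an entropy. Once a fixed fraction of tasks disagrees with the rest, however small, the bound grows at least like $|E|\sqrt{m\log m}$. Since MAB is the shortest-path problem on parallel edges, we ask: *what is the Tsallis entropy of a flow, and is it the right measure of task-similarity?*

Our answer is the **flow entropy**

$$H(x)=\sum_{e\in E}\sqrt{x(e)}-\sum_{v\in V}\sqrt{x(v)},\tag{1}$$

where $x(v)$ is the flow leaving $v$. On every directed acyclic graph, the best guarantee expressible through $\bar x$ is, for long tasks and up to universal constants,

$$o_T(1)+H(\bar x)\sqrt m.\tag{2}$$

This characterization is for adversaries that fix their optimal paths in advance and give them a small gap. The upper bound also holds for all oblivious adversaries, with no gap.

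We make three contributions:

1. We give a base-learner whose regret against any path is $O(\sqrt m)$ times the Bregman divergence of that path from the initialization, with no additive term (Theorem 3.1). It has no step-size, entropy parameter, or boundary offset to tune.
2. We meta-learn its initialization to attain (2), for both estimated and true optima (Theorem 4.1).
3. We prove a matching lower bound for every graph and every flow (Theorem 5.1). On chains of parallel edges an oblivious adversary suffices (Theorem 5.2).

## 2 Related work

The closest work is [1] and its extension by Khodak et al. [2]. The latter treats true optima for MAB under a gap condition, but keeps the log-barrier measure for paths. Osadchiy et al. [3] meta-learn a $1/2$-Tsallis algorithm for MAB, and Azizi et al. [4] consider tasks solved by a small set of arms. Like [1], we learn the initialization by following the leader on regret-upper-bounds, an idea from ARUBA [5]. Prior-dependent guarantees for one task include the Bayesian bounds of Russo and Van Roy [6] and Lattimore's Pareto regret frontier for MAB [7]. The latter suggested to us that the $1/2$-Tsallis entropy should enter linearly.

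Bandit shortest paths have been studied since [8, 9]. With dimension $d$ and path set $\mathcal P$, exponential weights attains regret $O(\sqrt{dm\log|\mathcal P|})$ [10]. Maiti et al. [11] obtain $\tilde O(\sqrt{|E|m\log|\mathcal P|})$ efficiently and with high probability. They and Ito et al. [12] use square-root regularizers on flows, building on [13, 14], and our estimator starts from their edge-minus-vertex importance weights. Increasing step-sizes were used to cancel regret terms in [15]. Our lower bound uses the van Trees inequality [16]. We know of no earlier bound that is tight for each graph, let alone for each flow.

## 3 Learning to initialize a path bandit

Let $G=(V,E)$ be a directed acyclic graph with $n=|E|\ge2$ edges, possibly parallel, each lying on a path from the source to the sink. Identify the set $\mathcal P$ of such paths with their indicator vectors. Its convex hull $\mathcal K$ is the set of unit flows and has dimension $d=n-|V|+1$. Write $\mathcal K^\circ$ for the flows that are positive on every edge. A **circulation** is a vector in $\mathbb R^E$ that is conserved at every vertex, such as the difference of two flows. Full proofs are in the Appendix.

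On round $i\le m$ of task $t\le T$ we play $P_{t,i}\in\mathcal P$ and observe only $\langle\ell_{t,i},P_{t,i}\rangle$. Every path has loss in $[-1,1]$. Let $x_t^*$ be a shortest path under $\sum_i\ell_{t,i}$ and let $\bar x=\frac1T\sum_tx_t^*$. The **task-averaged regret** is

$$\bar R=\frac1T\sum_{t=1}^T\sum_{i=1}^m\langle\ell_{t,i},P_{t,i}-x_t^*\rangle .$$

An adversary is **oblivious** if it fixes all losses before the game. It is **committed** if it fixes only the paths $x_t^*$, possibly at random. It may then choose each loss as a function of earlier rounds, provided $x_t^*$ ends up shortest on task $t$. Every oblivious adversary is committed. Our upper bounds are stated conditionally on the paths $x_t^*$.

### 3.1 The flow entropy as a regularizer

For an edge $e=(v,w)$ with $x(v)>0$, define

$$p(e)=\frac{x(e)}{x(v)},\qquad h(e)=\sqrt{x(e)}\,\bigl(1-\sqrt{p(e)}\bigr),$$

so that $H(x)=\sum_eh(e)$. The **random walk of $x$** starts at the source and has transition probabilities $p$. It produces a path with mean $x$. Thus $H$ adds up the $1/2$-Tsallis entropies of the walk's decisions, weighting the decision at $v$ in proportion to $\sqrt{x(v)}$, as in the chain rule for Tsallis entropy [17].

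**Claim 3.1.**

1. *On $\mathbb R^E_{\ge0}$, $H$ is concave and nonnegative, $H(cx)=\sqrt c\,H(x)$, and $H(x+z)\le H(x)+\sum_e\sqrt{z(e)}$. On $\mathcal K$ it vanishes exactly at the paths.*
2. *On $\mathcal K$ we have $H(x)\le\sqrt{d\log_2|\mathcal P|}$. If $x=(1-\rho)P+\rho z$ with $P\in\mathcal P$ and $z\in\mathcal K$, then $H(x)\le d\sqrt\rho$.*
3. *On $n$ parallel edges, $H=H_{1/2}/2\le\sqrt{2H_\beta n^\beta}$ for all $\beta\in(0,1]$, where $H_\beta(x)=\frac{\sum_ex(e)^\beta-1}{1-\beta}$ and $H_1$ is the Shannon entropy.*

We regularize by $-H$, whose Bregman divergence is

$$B(z\|x)=H(x)+\langle\nabla H(x),z-x\rangle-H(z).$$

### 3.2 A base-learner with nothing to tune

The usual regret bound for mirror descent is a divergence plus a stability term. The second term is a worst-case quantity, and trading it off against the first brings in the dimension. We will remove it entirely. This requires an estimator whose stability is proportional to the entropy of the current iterate.

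Draw $P$ from the random walk of $x\in\mathcal K^\circ$ and let $y$ be its loss. For $e=(v,w)$ let $D(e)=P(e)-p(e)P(v)$. The vector $yD(e)/x(e)$ is unbiased for loss differences between paths, but it is too noisy on edges with $p(e)$ near one. We move that noise upstream. In reverse topological order, define

$$
\begin{aligned}
Q(e)&=D(e)/x(e)+\psi(w),\\
\psi(v)&=\begin{cases}p(e)Q(e)&\text{if some $e$ leaving $v$ has }p(e)>1/2,\\0&\text{otherwise,}\end{cases}\\
A(e)&=x(e)\bigl(Q(e)-\psi(v)\bigr).
\end{aligned}
$$

Given $\lambda>0$, our estimator is

$$\hat\ell(e)=\frac1{x(e)}\left(yA(e)+\frac{A(e)^2-\mathbb EA(e)^2}{\lambda h(e)/2}\right).\tag{3}$$

If $p(e)=1$ then $A(e)=h(e)=0$, and we set $\hat\ell(e)=0$. The second term in (3) has mean zero and prevents large negative values. Since $A(e)$ is linear in $P$, its second moment can be computed in polynomial time.

> **Algorithm 1** (base-learner). **Input:** an initialization $q\in\mathcal K^\circ$.
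>
> Set $\lambda_i=64\sqrt{m+1-i}$. For $i=1,\dots,m$:
>
> 1. Compute $x_i\in\arg\min_{x\in\mathcal K}\ \bigl\langle\lambda_0\nabla H(q)+\sum_{j<i}\hat\ell_j,\,x\bigr\rangle-\lambda_iH(x)$.
> 2. Play a path $P_i$ drawn from the random walk of $x_i$.
> 3. Form $\hat\ell_i$ by (3) with $x=x_i$ and $\lambda=\lambda_i$.
>
> **Return** $\hat x\in\arg\min_{P\in\mathcal P}\sum_i\langle\hat\ell_i,P\rangle$.

**Theorem 3.1.** *For any path $x^*$ fixed in advance and any adaptively chosen losses, Algorithm 1 satisfies*

$$\mathbb E\sum_{i=1}^m\langle\ell_i,P_i-x^*\rangle\le91\sqrt m\,\min\bigl\{B(x^*\|q),\ \mathbb EB(\hat x\|q)\bigr\}.$$

*Proof sketch.* The expected stability term on round $i$ is $O(H(x_i)/\lambda_i)$. Lowering the weight of the regularizer from $\lambda_{i-1}$ to $\lambda_i$ contributes $-(\lambda_{i-1}-\lambda_i)H(x_i)$, which cancels it. ∎

## 4 Meta-learning the initialization

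Fix $n$ **seed** paths that together cover $E$. Our meta-learner keeps a list of paths, initially the seeds, and initializes Algorithm 1 at the mean $q_t$ of the current list. We consider two ways of growing the list:

- **Implicit exploration:** after each task, append the path $\hat x_t$ returned by Algorithm 1.
- **Explicit exploration:** with probability $T^{-1/3}$, skip Algorithm 1 and play the random walk of the seed mean $q_1$ for the whole task. Append the shortest path under the summed estimates $yD(e)/q_1(e)$. On the other tasks, append nothing.

Both need at most one convex minimization over flows per round.

**Theorem 4.1.** *Let $T\ge n^{3/2}$.*

*(a) Against any committed adversary, implicit exploration attains*

$$\mathbb E\bar R\le91\sqrt m\left(\mathbb EH\Bigl(\frac1T\sum_t\hat x_t\Bigr)+\frac{5n^{3/2}}{\sqrt T}\right).$$

*(b) Suppose a committed adversary always satisfies the gap condition*

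$$\sum_{i=1}^m\langle\ell_{t,i},P-x_t^*\rangle\ge3n^2\sqrt{m\log(nm)}\qquad\text{for all $t$ and all paths }P\ne x_t^*.\tag{4}$$

*Then explicit exploration attains*

$$\mathbb E\bar R\le122\,H(\bar x)\sqrt m+\frac{122}{\sqrt m}+\frac{2m+610\,n^{3/2}\sqrt m}{T^{1/3}}.$$

*(c) Against any oblivious adversary, with no gap, choosing initializations from a suitable finite set by Exp3 attains*

$$\mathbb E\bar R\le91\,H(\bar x)\sqrt m+o_T(1).$$

Part (a) is the direct counterpart of the guarantee in [1]. Part (b) replaces estimated optima by true ones, given a per-round gap that vanishes as $m$ grows. Part (c) drops the gap, but its algorithm is not efficient and its convergence in $T$ is slow.

As an example, suppose all but a fraction $\rho$ of the tasks share a shortest path. By Claim 3.1 the leading term is $O(d\sqrt{\rho m})$, which vanishes with $\rho$. For MAB, the same claim shows that the leading term is at most a constant times the bound $\min_\beta\sqrt{H_\beta n^\beta m/\beta}$ of [1], without tuning $\beta$.

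## 5 Lower bounds

We now show that the flow entropy cannot be improved. Write $x_{\min}$ for the smallest positive entry of a flow $x$.

**Theorem 5.1.** *Fix any graph $G$, flow $x\in\mathcal K$, and $m\ge4n^4/x_{\min}$. There is a committed single-task adversary whose shortest path $X$ has $\mathbb EX=x$ and beats every other path by at least $m/(4n)$, and against which every learner has expected regret at least $H(x)\sqrt m/800$.*

*Proof sketch.* The adversary perturbs $x$ by a hidden random circulation and draws $X$ from the result. It rewards only the part of the perturbation that the learner has not yet estimated, so $X$ profits and the learner does not. A toll on rare edges makes estimating it faster unprofitable. The number of independent perturbations available on edges with $\sqrt{x(e)}>\theta$ is at least the number of such edges minus the number of such vertices. Integrating this count over $\theta$ gives exactly (1). ∎

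**Corollary 5.1.** *For each $m$, let $V_m$ be a continuous function on $\mathcal K$. Suppose some meta-learner guarantees $\mathbb E\bar R\le V_m(\bar x)\sqrt m+o_T(1)$, uniformly over committed adversaries satisfying (4). Then for every $x$ and all large $m$,*

$$V_m(x)\ge H(x)/800.$$

*Conversely, $V_m=122(H+1/m)$ is attainable.*

Maximizing over flows also settles the single-task problem. Let $H^*=\max_{\mathcal K}H$, the value of a concave program.

**Corollary 5.2.** *On every graph, the minimax value of $\max_{P\in\mathcal P}\mathbb E\sum_i\langle\ell_i,P_i-P\rangle$ against adaptive adversaries is at most $91H^*\sqrt m$ for all $m$, and at least $H^*\sqrt m/800$ for all large $m$.*

By (1), $H^*$ is additive under series composition. Splitting the flow with weights $\omega_j$ among parallel graphs gives $H+1=\sum_j\sqrt{\omega_j}(H_j+1)$, so $(H^*+1)^2$ is additive under parallel composition. For instance, put $k^2$ single edges in parallel with a chain of $k$ double edges. The minimax regret is then $\Theta(k\sqrt m)$, whereas $\sqrt{dm\log|\mathcal P|}$ has order $k^{3/2}\sqrt m$.

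The adversary of Theorem 5.1 reacts to the learner. This is unnecessary on **chains**, meaning series compositions of bundles of parallel edges. Chains include MAB and the hypercube.

**Theorem 5.2.** *Let $G$ be a chain, $x\in\mathcal K$, and $m\ge n^2/x_{\min}$. There is an oblivious adversary whose unique shortest path has mean $x$ and against which every learner has expected regret at least $H(x)\sqrt m/288$.*

## 6 Conclusion

We have shown that one explicit entropy determines, up to universal constants, what the edge frequencies of the optimal paths are worth to a bandit learner facing a committed adversary. Learning the initialization is enough to attain this value.

Our characterization has two limits. First, against oblivious adversaries we prove tightness only on chains. It may fail on other graphs, since estimating an optimal value can be slightly cheaper than finding an optimal action [18]. Second, $H$ is optimal among measures that depend on the mean optimum, and correlations between edges can carry further information. It also remains open whether the gap condition can be dropped using only polynomially many tasks.

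## A Proof of Theorem 3.1

*Proof.* Set $\hat\ell_0=0$. For $0\le i\le m+1$, let

$$F_i(x)=\Bigl\langle\lambda_0\nabla H(q)+\sum_{j<i}\hat\ell_j,\,x\Bigr\rangle-\lambda_iH(x),$$

with minimizer $x_i$ and minimum $\Phi_i$ over $\mathcal K$. We may take $x_0=q$.

We first check that $x_i\in\mathcal K^\circ$ for $i\le m$. If not, some edge of zero flow leaves a vertex $v$ of positive flow. Move a fraction $\epsilon$ of the way toward $q$. The contribution of $v$ and its outgoing edges to $H$ grows by $\Omega(\sqrt\epsilon)$. The contribution of each other vertex is nonnegative and concave (Lemma A.1), so it falls by at most $O(\epsilon)$. The linear term changes by $O(\epsilon)$, which contradicts minimality. By induction and compactness, the iterates stay in a fixed compact subset of $\mathcal K^\circ$, so all expectations below are finite.

It follows that $F_i(x)=\Phi_i+\lambda_iB(x\|x_i)$ on $\mathcal K$ for $i\le m$. Hence

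$$\Phi_{i+1}=\Phi_i+\lambda_iB(x_{i+1}\|x_i)+\langle\hat\ell_i,x_{i+1}\rangle+(\lambda_i-\lambda_{i+1})H(x_{i+1}).$$

Let $S_i=\sup_{z\in\mathcal K}\{\langle\hat\ell_i,x_i-z\rangle-\lambda_iB(z\|x_i)\}$, so that $S_0=0$. Summing over $0\le i\le m$ and using $H(x_{m+1})\ge0$ gives

$$\sum_{i=1}^m\langle\hat\ell_i,x_i\rangle\le\Phi_{m+1}-\Phi_0+Z,\qquad Z=\sum_{i=1}^m\bigl[S_i-(\lambda_{i-1}-\lambda_i)H(x_i)\bigr].$$

Every path $P$ has $\Phi_{m+1}\le F_{m+1}(P)$ and $H(P)=0$. Therefore

$$\sum_{i=1}^m\langle\hat\ell_i,x_i-P\rangle\le\lambda_0B(P\|q)+Z\qquad\text{for all }P\in\mathcal P.\tag{5}$$

Since $\lambda_i(\lambda_{i-1}-\lambda_i)\ge64^2(\sqrt2-1)\ge1600$, Lemma A.3 gives $\mathbb EZ\le0$.

By Lemma A.2 the expected regret equals $\mathbb E\sum_i\langle\hat\ell_i,x_i-x^*\rangle$, and replacing $x^*$ by $\hat x$ can only increase this. Apply (5) to each of the two paths and use $\lambda_0\le91\sqrt m$. ∎

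**Lemma A.1.** *Let $x>0$ and $z\ge0$ be vectors in $\mathbb R^E$, and let $r(e)=\sqrt{z(e)/x(e)}$. Then*

$$\sum_eh(e)(r(e)-1)^2\le2B(z\|x)\le\sum_e\sqrt{x(e)}\,(r(e)-1)^2.$$

*The same holds separately for the contribution of each vertex and its outgoing edges.*

*Proof.* For $v$ other than the sink, let $r(v)=\sqrt{z(v)/x(v)}$. By direct calculation, its contribution to $2B(z\|x)$ is

$$\sum_{e\text{ leaving }v}\sqrt{x(e)}\,(r(e)-1)^2-\sqrt{x(v)}\,(r(v)-1)^2.$$

This gives the upper bound. Since $r(v)^2=\sum_ep(e)r(e)^2$, the triangle inequality in $L^2(p)$ gives $(r(v)-1)^2\le\sum_ep(e)(r(e)-1)^2$. The lower bound follows because $\sqrt{x(e)}-p(e)\sqrt{x(v)}=h(e)$. ∎

**Lemma A.2.** *For a fixed loss $\ell$, the estimator (3) satisfies $\mathbb E\langle\hat\ell,c\rangle=\langle\ell,c\rangle$ for every circulation $c$. Moreover, $\mathbb EA(e)^2\le64h(e)^2$ for every edge.*

*Proof.* The potential $\psi$ cancels on circulations. Writing $v_e$ for the tail of $e$, we get

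$$\sum_e\frac{c(e)A(e)}{x(e)}=\sum_e\frac{c(e)D(e)}{x(e)}=\sum_{e\in P}\left(\frac{c(e)}{x(e)}-\frac{c(v_e)}{x(v_e)}\right).$$

The right side is the derivative at $\epsilon=0$ of the log-probability of $P$ under the random walk of $x+\epsilon c$. Multiplying by $y=\langle\ell,P\rangle$ and taking expectations thus gives the derivative of $\langle\ell,x+\epsilon c\rangle$, which is $\langle\ell,c\rangle$. The remaining term of (3) has mean zero.

Next, $D(e)$ has mean zero given the walk's decisions at topologically earlier vertices. Hence the variables $D(e)$ with different tails are uncorrelated. Also $\mathbb ED(e)^2=x(e)(1-p(e))$.

We show by reverse induction that $\mathbb E\psi(v)^2\le1/x(v)$ for every $v$ other than the sink, where $\psi=0$. For $e=(v,w)$, the inductive hypothesis gives $\mathbb E\psi(w)^2\le1/x(e)$, and $\psi(w)$ is uncorrelated with $D(e)$. Thus

$$\mathbb EQ(e)^2\le\frac{2-p(e)}{x(e)}.$$

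If $p(e)>1/2$, this yields $\mathbb E\psi(v)^2\le p(e)(2-p(e))/x(v)\le1/x(v)$, completing the induction.

If $p(e)>1/2$, then $A(e)=x(e)(1-p(e))Q(e)$ has $L^2$ norm at most $\sqrt{2x(e)}\,(1-p(e))\le2\sqrt2\,h(e)$. Otherwise the triangle inequality bounds the norm by

$$\sqrt{x(e)}\bigl(\sqrt2+\sqrt{p(e)}\bigr)\le\frac{\sqrt2+2^{-1/2}}{1-2^{-1/2}}\,h(e)\le8h(e).\qquad∎$$

**Lemma A.3.** *If $\lambda\ge64$, then $\mathbb E\sup_{z\ge0}\{\langle\hat\ell,x-z\rangle-\lambda B(z\|x)\}\le1600H(x)/\lambda$.*

*Proof.* By the lower bound in Lemma A.1 we may maximize over each edge separately. Edges with $h(e)=0$ contribute nothing. For any other edge, write

$$a=x(e)\hat\ell(e),\qquad b=\lambda h(e)/2,\qquad A=A(e),\qquad\sigma^2=\mathbb EA^2.$$

Lemma A.2 gives $\sigma\le8h(e)\le b/2$, so $a\ge-|A|+A^2/b-\sigma^2/b\ge-b/2$. The edge therefore contributes at most

$$\sup_r\{a(1-r^2)-b(r-1)^2\}=\frac{a^2}{a+b}\le\min\Bigl\{\frac{2a^2}b,\,|a|\Bigr\}.$$

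If $|A|\le b$ then $|a|\le2|A|+\sigma/2$. If $|A|>b$ then $|a|\le2A^2/b$. In either case the contribution is at most $2(2|A|+\sigma/2)^2/b$, whose mean is at most $12.5\,\sigma^2/b\le1600h(e)/\lambda$. Now sum over the edges. ∎

*Proof of Claim 3.1.* Concavity follows from $B\ge0$ and continuity. The rest of part 1 follows from (1), subadditivity of the square root, and $H=\sum_eh(e)$.

For part 2, choose one outgoing edge at each vertex other than the sink, and let $L$ be the $d$ remaining edges. By (1), $H(x)\le\sum_{e\in L}\sqrt{x(e)}$. Including the edges of $P$ among those chosen gives the bound $d\sqrt\rho$. Choosing edges of largest flow instead gives $p(e)\le1/2$ on $L$, so

$$\sum_{e\in L}x(e)\le\sum_ex(e)\log_2\frac1{p(e)}\le\log_2|\mathcal P|,$$

because the middle sum is the Shannon entropy of the walk. Cauchy–Schwarz finishes part 2.

For part 3, take the latter $L$. Then $H^2\le\sum_Lx(e)^\beta\sum_Lx(e)^{1-\beta}\le n^\beta\sum_Lx(e)^\beta$. On the other hand,

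$$H_\beta\ge\frac{1-2^{\beta-1}}{1-\beta}\sum_Lx(e)^\beta\ge\frac12\sum_Lx(e)^\beta.$$

The case $\beta=1$ follows by taking a limit. ∎

## B Proof of Theorem 4.1

*Proof.* For $K\ge n$ and $x\in\mathcal K$, homogeneity and $H(x)\le n$ give

$$\frac{\sqrt{n+K}}K\bigl(H(Kx)+3n^{3/2}\bigr)\le H(x)+\frac{n^2}{2K}+\frac{3\sqrt2\,n^{3/2}}{\sqrt K}\le H(x)+\frac{5n^{3/2}}{\sqrt K}.\tag{6}$$

**(a)** Theorem 3.1 bounds $\mathbb E\bar R$ by $91\sqrt m\,\frac1T\sum_t\mathbb EB(\hat x_t\|q_t)$. Apply Lemma B.1 and then (6) with $K=T$.

**(b)** Let $\gamma=T^{-1/3}$ and $\delta=(nm)^{-2}\le1/4$. Let $I_t$ indicate that task $t$ is used for exploration, and let $Y_t$ be the path then appended.

Since $q_1(e)\ge1/n$, the estimates $yD(e)/q_1(e)$ lie in $[-n,n]$. By the Azuma–Hoeffding inequality, with probability at least $1-2n(nm)^{-9/2}\ge1-\delta$, each edge's summed estimate differs from the sum of its conditional means by less than $3n\sqrt{m\log(nm)}$. By the proof of Lemma A.2, those means give the correct loss differences between paths. Condition (4) then forces $Y_t=x_t^*$. This holds conditionally on earlier tasks and on $I_t=1$.

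Since $B\ge0$, we obtain, for some flow $z$,

$$\mathbb E[I_tB(Y_t\|q_t)]\ge\gamma(1-\delta)\,\mathbb EB(x_t^*\|q_t),\qquad\mathbb E\sum_tI_tY_t=\gamma T\bigl((1-\delta)\bar x+\delta z\bigr).$$

The bound in Lemma B.1 is jointly concave in $K$ and $\sum_kY_k$, because $\sqrt N\,H(\cdot)=NH(\cdot/N)$ is the perspective of a concave function. Jensen's inequality and (6) with $K=\gamma T\ge n$ therefore give

$$\frac1T\sum_t\mathbb EB(x_t^*\|q_t)\le\frac43\left(H\bigl((1-\delta)\bar x+\delta z\bigr)+\frac{5n^{3/2}}{T^{1/3}}\right).$$

By Claim 3.1, the entropy on the right is at most $H(\bar x)+n\sqrt\delta=H(\bar x)+1/m$. Exploration tasks add at most $2\gamma m$ to $\mathbb E\bar R$, and Theorem 3.1 applies to the others.

**(c)** Let $U(x,q)=H(x)+B(x\|q)$, which is affine and nonnegative in $x\in\mathcal K$. For $q=(1-\epsilon)x+\epsilon q_1$ we have $H(q)=U(q,q)\ge(1-\epsilon)U(x,q)$. Hence $\inf_{q\in\mathcal K^\circ}U(x,q)=H(x)$. By continuity and compactness, for each $\zeta>0$ there is a finite $\mathcal Q\subset\mathcal K^\circ$ with $\min_{q\in\mathcal Q}U(x,q)\le H(x)+\zeta$ for all $x\in\mathcal K$.

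Treat each $q\in\mathcal Q$ as an arm whose loss on task $t$ is the total loss of Algorithm 1 started at $q$. Since the adversary is oblivious, these losses can be drawn in advance. For losses in $[0,1]$, Exp3 has expected regret at most $\sqrt{2T|\mathcal Q|\log|\mathcal Q|}$ [19, Theorem 3.1]. Since $\frac1T\sum_tB(x_t^*\|q)=U(\bar x,q)$, we conclude that

$$\mathbb E\bar R\le91\sqrt m\,\bigl(H(\bar x)+\zeta\bigr)+2m\sqrt{2|\mathcal Q|\log|\mathcal Q|/T}.$$

Let $\zeta\to0$ sufficiently slowly with $T$. ∎

**Lemma B.1.** *Let $Y_1,\dots,Y_K$ be paths, and let $q_k$ be the mean of the seeds and $Y_1,\dots,Y_{k-1}$. Then*

$$\sum_{k=1}^KB(Y_k\|q_k)\le\sqrt{n+K}\Bigl(H\Bigl(\sum_kY_k\Bigr)+3n^{3/2}\Bigr).$$

*Proof.* Let $N_k=n+k-1$ and $N=n+K$. From $N_{k+1}q_{k+1}=N_kq_k+Y_k$ and $H(Y_k)=0$ we get

$$B(Y_k\|q_k)=N_{k+1}H(q_{k+1})-N_kH(q_k)+N_{k+1}B(q_{k+1}\|q_k).$$

The first two terms telescope to at most $NH(q_{K+1})$. By Claim 3.1 this is at most $\sqrt N\bigl(H(\sum_kY_k)+n^{3/2}\bigr)$.

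For the last term, Lemma A.1 and $|r-1|\le|r^2-1|$ give

$$N_{k+1}B(q_{k+1}\|q_k)\le\sum_e\frac{(Y_k(e)-q_k(e))^2}{2N_{k+1}\,q_k(e)^{3/2}}\le\frac12\sum_e\left(\frac{\sqrt N\,Y_k(e)}{(N_kq_k(e))^{3/2}}+\frac1{N_{k+1}}\right).$$

The counts $N_kq_k(e)$ are distinct positive integers over those $k$ with $Y_k(e)=1$. Since $\sum_{j\ge1}j^{-3/2}\le3$, summing over $k$ gives at most $\frac n2(3\sqrt N+\log N)\le2n\sqrt N$. ∎

## C Proof of Theorem 5.1

*Proof.* Let $k=\lfloor m/2\rfloor$. The adversary forces regret during the first $k$ rounds and creates the gap afterward. If $x$ is a path then $H(x)=0$, and we use zero losses in the first phase. So assume it is not.

**The hidden perturbation.** Take the edge set $F$ of Lemma C.1, and for $c\in\mathbb R^E$ write $a(c)=(c(e)/x(e))_{e\in F}$. By that lemma, $a$ is injective on circulations supported where $x>0$. Let $W\subset\mathbb R^F$ be their image, and let $c_u$ be the circulation corresponding to $u\in W$.

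Draw $u\in W$ from the density $\mu$ of Lemma C.3, which is symmetric and supported on $\|u\|_\infty\le1$. By Lemma C.1, $x+c_u/3\in\mathcal K$. Draw $X$ from its random walk. Then $\mathbb EX=x$.

**The losses.** Let $M=\operatorname{diag}(x(e)^{3/2})_{e\in F}$. Let $\Pi$ be the projection of $\mathbb R^F$ onto $W$ that is orthogonal for $\langle\cdot,M\cdot\rangle$. Let $N$ be the positive-definite operator on $W$ with $\langle u,N^3u\rangle=\langle u,Mu\rangle$. Define the linear maps

$$z(P)=N\Pi a(P),\qquad\omega(P)=\sum_{e\in F}\frac{P(e)}{\sqrt{x(e)}}.$$

Then $z(c_u)=Nu$, and Lemma C.1 gives $\omega(x)\le7H(x)$. Since paths are $0/1$ vectors, every path satisfies

$$\langle z(P),Nz(P)\rangle=\langle\Pi a(P),M\Pi a(P)\rangle\le\langle a(P),Ma(P)\rangle=\omega(P).\tag{7}$$

Let $\xi_i$ be i.i.d. with density $f(s)=2\cos^2(\pi s)$ on $[-\frac12,\frac12]$, whose Fisher information is $4\pi^2$. Set $\alpha=1/9$ and $\kappa=4\alpha^3/(3\pi^2)$. For $i\le k$ the loss is

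$$\langle\ell_i,P\rangle=\xi_i+\frac{\kappa\,\omega(P)-\alpha\langle z(P),u-\hat u_i\rangle}{\sqrt k}.\tag{8}$$

The term $\xi_i$ is realized by adding it to every edge leaving the source. The vector $\hat u_i$ is the posterior mean of $u$ given the actions and feedback before round $i$. The learner's action probabilities cancel in Bayes' rule, so $\hat u_i$ is a fixed function of that history. For $i>k$ the loss is $\langle\ell_i,P\rangle=|P\setminus X|/n$.

**Validity.** Since $N\succeq\sqrt{x_{\min}}\,I$ and $\omega(P)\le n/\sqrt{x_{\min}}$, inequality (7) gives $\|z(P)\|_2^2\le n/x_{\min}$. Also $\|u-\hat u_i\|_2\le2\sqrt n$. The fraction in (8) therefore has magnitude at most

$$\frac{(\kappa+2\alpha)n}{\sqrt{kx_{\min}}}\le\frac n{4\sqrt{kx_{\min}}}\le\frac12.$$

So all losses lie in $[-1,1]$. Each path other than $X$ has an edge outside $X$, so its total loss exceeds that of $X$ by at least

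$$\frac m{2n}-\frac{n\sqrt m}{2\sqrt{x_{\min}}}\ge\frac m{4n}.$$

**Regret.** Rounds after $k$ contribute nonnegative regret. For $i\le k$, the action $P_i$ is independent of $u$ given the history, so $\mathbb E\langle z(P_i),u-\hat u_i\rangle=0$. The path $X$ is independent of the history given $u$, and $\mathbb E[z(X)\mid u]=z(x)+Nu/3$. Put

$$\bar\omega=\frac1k\sum_{i\le k}\mathbb E\,\omega(P_i),\qquad\mathcal E_i=\mathbb E\langle u-\hat u_i,N(u-\hat u_i)\rangle.$$

Then $\mathbb E\langle z(X),u-\hat u_i\rangle=\mathcal E_i/3$, and the expected regret is at least

$$\sqrt k\,\kappa\bigl(\bar\omega-7H(x)\bigr)+\frac\alpha{3\sqrt k}\sum_{i\le k}\mathcal E_i.\tag{9}$$

**Estimation error.** We follow the van Trees argument. As a function of $u\in W$, the joint density of $u$ and the history before round $i$ is $C^1$ and compactly supported. Holding the history fixed, its logarithmic gradient is

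$$S=\nabla\log\mu(u)+\frac\alpha{\sqrt k}\sum_{j<i}\frac{f'(\xi_j)}{f(\xi_j)}\,z(P_j).$$

Let $\tau=\operatorname{tr}N$. Integration by parts in $u$ gives $\mathbb E\langle N(u-\hat u_i),S\rangle=-\tau$.

Each $f'(\xi_j)/f(\xi_j)$ has mean zero and is independent of $u$, $P_j$, and earlier rounds. The terms of $S$ are thus orthogonal, so Lemma C.3 and (7) give

$$\mathbb E\langle S,NS\rangle\le\pi^2\tau+4\pi^2\alpha^2\bar\omega.$$

By Cauchy–Schwarz and Lemma C.2,

$$\mathcal E_i\ge\frac{\tau^2}{\pi^2(\tau+4\alpha^2\bar\omega)}\ge\frac{\tau-4\alpha^2\bar\omega}{\pi^2}\ge\frac{H(x)-4\alpha^2\bar\omega}{\pi^2}.$$

Substitute this into (9). The terms in $\bar\omega$ cancel by the choice of $\kappa$. Since $k\ge m/3$, what remains is

$$\frac{\alpha(1-28\alpha^2)}{3\pi^2}\,H(x)\sqrt k\ge\frac{H(x)\sqrt m}{800}.\qquad∎$$

**Lemma C.1.** *There is a set $F$ in the support of $x$ such that $\sum_{e\in F}\sqrt{x(e)}\le7H(x)$ and the following holds. If a circulation $c$ on the support of $x$ has $|c(e)|\le x(e)$ on $F$, then $|c(e)|\le3x(e)$ everywhere.*

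*Proof.* Work in the support of $x$. At each vertex $v$ other than the sink, pick an outgoing edge $e_v$ of largest flow, and call the other outgoing edges *side* edges. Put all side edges in $F$.

We assign each edge $e$ a set $C_e$ of side edges, with $C_e=\emptyset$ for $e\in F$. Write $x(C)$ for the total flow on a set $C$. Process the vertices in topological order. At $v$, let $C$ be the union of the side edges leaving $v$ and the sets $C_e$ of the edges entering $v$.

- If $x(C)>x(e_v)$, add $e_v$ to $F$ and charge it to $C$.
- Otherwise, set $C_{e_v}=C$.

Each side edge is carried along a single path until it is charged. So the unions are disjoint and no side edge is charged twice. An added edge satisfies $\sqrt{x(e_v)}\le\sum_{e\in C}\sqrt{x(e)}$, and side edges have $p(e)\le1/2$. Hence

$$\sum_{e\in F}\sqrt{x(e)}\le2\sum_{e\text{ side}}\sqrt{x(e)}\le\frac{2H(x)}{1-2^{-1/2}}\le7H(x).$$

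Finally, we show by induction that $|c(e)|\le x(e)+2x(C_e)$, which is at most $3x(e)$. This holds on $F$ by assumption. If $e_v\notin F$, conservation at $v$ gives

$$|c(e_v)|\le\sum_{e\text{ entering }v}\bigl(x(e)+2x(C_e)\bigr)+\sum_{e\text{ side, leaving }v}x(e)\le x(e_v)+2x(C_{e_v}).\qquad∎$$

**Lemma C.2.** $\operatorname{tr}N\ge H(x)$.

*Proof.* For $\theta>0$, let $E_\theta=\{e:\sqrt{x(e)}>\theta\}$ and $V_\theta=\{v:\sqrt{x(v)}>\theta\}$. Each endpoint of an edge in $E_\theta$ is either in $V_\theta$ or is the sink. Conservation at the sink follows from conservation elsewhere. So the circulations supported on $E_\theta$ form a space of dimension at least $|E_\theta|-|V_\theta|$.

The map $a$ embeds this space in $W$, and every nonzero $u$ in its image has $\langle u,N^3u\rangle=\langle u,Mu\rangle>\theta^3\|u\|_2^2$. By the Courant–Fischer theorem, $N$ has at least $|E_\theta|-|V_\theta|$ eigenvalues above $\theta$. Therefore

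$$\operatorname{tr}N\ge\int_0^\infty\bigl(|E_\theta|-|V_\theta|\bigr)\,d\theta=H(x).\qquad∎$$

**Lemma C.3.** *Let $g(s)=\cos^2(\pi s/2)\,1_{|s|\le1}$. On any nonzero subspace $W\subset\mathbb R^F$, the density $\mu(u)\propto\prod_eg(u(e))$ satisfies $\mathbb E[\nabla\log\mu\,\nabla\log\mu^\top]\preceq\pi^2I$.*

*Proof.* The gradient $\nabla\mu$ is Lipschitz and compactly supported, so $\int\nabla^2\mu=0$. The matrix in question thus equals $\mathbb E[-\nabla^2\log\mu]$. Because $(-\log g)''=\pi^2/(2g)$, this is the restriction to $W$ of the diagonal form with entries $\frac{\pi^2}2\mathbb E[1/g(u(e))]$. It suffices to show that $\mathbb E[1/g(u(e))]\le2$.

This is clear if $u(e)$ vanishes on $W$. Otherwise $u(e)$ has density proportional to $g\varphi$, where $\varphi(s)$ is the integral of $\prod_{e'\ne e}g(u(e'))$ over the slice $\{u\in W:u(e)=s\}$. The function $\varphi$ is even. It is also log-concave, since marginals of log-concave functions are log-concave (Prékopa's theorem).

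Both $g$ and $\varphi$ are therefore nonincreasing in $|s|$. Chebyshev's integral inequality on $[-1,1]$ gives $\int g\varphi\ge\frac12\int g\int\varphi=\frac12\int\varphi$. Hence $\mathbb E[1/g(u(e))]=\int\varphi\big/\int g\varphi\le2$. ∎

*Proof of Corollary 5.1.* For large $m$, the adversary of Theorem 5.1 satisfies (4). Use an independent copy of it on each task. Earlier tasks then only supply the learner with independent randomness, so $\mathbb E\bar R\ge H(x)\sqrt m/800$. As $T\to\infty$ we have $\bar x\to x$ almost surely, and hence $\mathbb EV_m(\bar x)\to V_m(x)$. The converse is Theorem 4.1(b). ∎

*Proof of Corollary 5.2.* A maximizer $q$ of $H$ lies in $\mathcal K^\circ$ by the argument in Appendix A. Thus $B(P\|q)=H^*$ for every path, and Theorem 3.1 gives the upper bound. For the lower bound, apply Theorem 5.1 with $x=q$ and fix a value of $(u,X)$ whose conditional expected regret is at least the average. ∎

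## D Proof of Theorem 5.2

*Proof.* In each bundle, independently draw a *default* edge and a second edge, both according to $x$. Let $X$ use one of the two according to a fair coin, so that $\mathbb EX=x$.

Default edges have weight zero. Every other edge has weight $\Delta_e(1-2X(e))$, where $\Delta_e=1/(18\sqrt{mx(e)})$ if $x(e)>0$ and $\Delta_e=1/(2n)$ otherwise. On each round, add the noise $\xi_i$ of Appendix C to all paths. The losses lie in $[-1,1]$, and playing $P$ incurs regret

$$\sum_{e\text{ not default}}\Delta_e\,|P(e)-X(e)|.$$

In particular, $X$ is the unique shortest path.

Fix $e$ with $x(e)>0$. Condition on the defaults, assuming $e$ is not one of them, and on $X$ outside the bundle of $e$. Consider two hypotheses:

- $X$ uses the default edge of this bundle, which has probability at least $1/2$.
- $X$ uses $e$, which has probability $x(e)/2$.

The feedback under the two differs only by a shift of $2\Delta_e$ on rounds when $e$ is played.

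Let $\mathcal A$ be the event that $e$ is played more than $mx(e)/2$ times. Draw the noise for plays of $e$ from a separate i.i.d. sequence. Then $\mathcal A$ depends on at most the first $mx(e)/2$ shifted observations. Since $\int(\sqrt{f(s+\delta)}-\sqrt{f(s)})^2ds\le\pi^2\delta^2$, the Hellinger bound on total variation shows that the two probabilities of $\mathcal A$ differ by at most

$$2\pi\Delta_e\sqrt{mx(e)/2}\le\frac14.$$

If $\mathcal A$ has probability at least $1/2$ under the first hypothesis, then $e$ contributes expected regret at least $\Delta_emx(e)/8$. Otherwise, under the second hypothesis, $e$ is missed on at least $m/2$ rounds with probability at least $1/4$, which contributes at least $\Delta_emx(e)/16$. In either case the contribution is at least $\sqrt{mx(e)}/288$.

The edge $e$ is not a default with probability $1-x(e)$. On a chain $p(e)=x(e)$, so the total expected regret is at least

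$$\frac{\sqrt m}{288}\sum_e\sqrt{x(e)}\,\bigl(1-x(e)\bigr)\ge\frac{H(x)\sqrt m}{288}.\qquad∎$$
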